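\documentclass[lettersize,journal]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\DeclareMathAlphabet\mathbfcal{OMS}{cmsy}{b}{n}
\DeclareMathOperator{\col}{col}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\tC}{\tilde{\mathbf{C}}}
\newcommand{\tG}{\tilde{\mathbf{G}}}

\title{Identifiability of Subspace Clustering of Subspaces:\\
A Proof by Counting Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the identifiability theorem of
Karakasis and Sidiropoulos for Subspace Clustering of Subspaces (SCoS). The
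theorem asserts that a tensor of orthogonal projectors has an essentially
unique constrained Block Term Decomposition (BTD). It was originally deduced
from De Lathauwer's block version of Kruskal's theorem. Our proof uses no
result on tensors. It sorts the terms of a competing decomposition by the
slabs in which they occur, and then counts dimensions. The argument also
shows that genericity, the maximal Kruskal rank of the competitor, and one of
the two inequalities assumed in the theorem can be dropped. The other
inequality can be replaced by a weaker condition on pairs of views, which
holds generically once the ambient dimension is at least twice the dimension
of a view, however many views there are.
\end{abstract}

\noindent {\bf Keywords: Subspace Clustering, Identifiability, Subspace
Intersection, Block Term Tensor Decomposition}

\section{Introduction}

In many datasets, a sample is a tall matrix, called a view, whose useful
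information lies in its column space. Subspace Clustering of Subspaces (SCoS)
\cite{scos} groups such views under the assumption that each column space has
two parts, one shared by a whole cluster and one private to the view. The
basic theoretical question is whether the data determine the clusters and the
shared subspaces.

For a single cluster, the question belongs to Canonical Correlation Analysis
(CCA). Ibrahim and Sidiropoulos \cite{ibrahim} showed that two views reveal
their common subspace when the common basis and the two private bases are
jointly linearly independent. S{\o}rensen, Kanatsoulis, and Sidiropoulos
\cite{sorensen} treated any number of views by interpreting Generalized CCA
as subspace intersection. Related ideas appear in statistical data
integration, where joint components are defined by intersections
\cite{ajive} and partially shared components are indexed by the set of views
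that contain them \cite{slide,divas}. The closest result there is
\cite[Theorem~1]{divas}, which compares decompositions whose bases, taken all
together, are linearly independent. The SCoS theorem makes no such
assumption.

For several clusters, Karakasis and Sidiropoulos \cite[Theorem~1]{scos}
established identifiability by stacking the projectors of the views in a
tensor and studying its Block Term Decomposition (BTD). Their proof, the only
one we are aware of, is a reduction to Theorem~4.7 of De Lathauwer
\cite{btd2}, and the difficulty lies in that theorem. It extends Kruskal's
theorem \cite{kruskal} to generic block terms, using a block version of the
permutation lemma and rank results for Khatri--Rao products of partitioned
matrices \cite{btd1}. Kruskal's theorem itself has received several newer
proofs \cite{rhodes,lovitz,blomenhofer,sivan}, all of which must allow for
cancellation among the terms of a competing decomposition.

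In SCoS, the constraints exclude cancellation, because every term contributes
a positive semidefinite matrix to every slab. That positivity restricts
competing decompositions is a familiar principle. Wang and Yuan \cite{wang}
recently combined it with the splitting theorem of \cite{lovitz} for
entrywise nonnegative rank-one terms. In the present setting, it makes a
Kruskal-type theorem unnecessary.

Our contribution is twofold. First, we prove \cite[Theorem~1]{scos} from
elementary linear algebra. We borrow the use of intersections from
\cite{ibrahim,sorensen} and the classification of components by views from
\cite{slide,divas}. What we add is a dimension count, which forces a
competitor to have exactly one term per cluster and one per view. Second, the
same argument gives a stronger result at no extra cost. It is deterministic,
it admits arbitrary nonnegative weights, and it requires only that the views
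intersect correctly in pairs and that no cluster be a singleton.

\textbf{Notation:} We follow \cite{scos} in writing $\mathbf{x}$,
$\mathbf{X}$, and $\mathbfcal{X}$ for real vectors, matrices, and tensors. The
$k$-th frontal slab of $\mathbfcal{X}$ is $\mathbfcal{X}(:,:,k)$, the column
space of $\mathbf{X}$ is $\col(\mathbf{X})$, and $[K]:=\{1,\dots,K\}$.

\section{Preliminaries}

A symmetric BTD $(\bA,\bA,\bW)$ of a tensor
$\mathbfcal{X}\in\mathbb{R}^{N\times N\times K}$ consists of blocks
$\bA=[\bA_1,\dots,\bA_T]$ and weights $\bW\in\mathbb{R}^{K\times T}$ such that
\begin{equation*}
\mathbfcal{X}(:,:,k)=\sum_{t=1}^{T}\bW(k,t)\,\bA_t\bA_t^\top,
\qquad k\in[K].
\end{equation*}
All blocks in this paper have orthonormal columns, and the \emph{rank} of
term $t$ is the number of columns of $\bA_t$. We take ranks to be positive,
and return to empty blocks after the proof of Theorem~\ref{thm:main}. Two
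decompositions are \emph{essentially equivalent} if, after reordering the
terms, they have the same weights and the same projectors $\bA_t\bA_t^\top$.
Corresponding blocks then differ by an orthogonal change of basis.

We say that term $t$ \emph{occurs} in slab $k$ if $\bW(k,t)\neq0$. When the
weights are nonnegative,
\begin{equation}
\col\left(\mathbfcal{X}(:,:,k)\right)
=\sum_{t\text{ occurs in slab }k}\col(\bA_t).
\label{eq:span}
\end{equation}
Indeed, the slab equals $\mathbf{F}\mathbf{F}^\top$, where $\mathbf{F}$ has
the blocks $\sqrt{\bW(k,t)}\,\bA_t$ side by side, and
$\col(\mathbf{F}\mathbf{F}^\top)=\col(\mathbf{F})$.

\section{Theory}

We first recall the model of \cite{scos} and then prove that it is
identifiable.

\subsection{Generative Model}

The views are matrices $\mathbf{X}_k\in\mathbb{R}^{N\times M_k}$, $k\in[K]$,
of full column rank. Put $\mathbb{S}_k:=\col(\mathbf{X}_k)$. The set $[K]$ is
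partitioned into clusters $\mathbb{I}_1,\dots,\mathbb{I}_R$ of sizes
$\alpha_1,\dots,\alpha_R$, and $r_k$ is the index of the cluster containing
$k$. Each $\mathbb{S}_k$ has an orthonormal basis $[\bG_{r_k},\bH_k]$, where
the shared block $\bG_r$ has $L_r$ columns and the private block $\bH_k$ has
$L_{R+k}:=M_k-L_{r_k}$ columns.

The orthogonal projectors onto the spaces $\mathbb{S}_k$ are the slabs of a
tensor $\mathbfcal{P}$, namely
\begin{equation}
\mathbfcal{P}(:,:,k)=\bG_{r_k}\bG_{r_k}^\top+\bH_k\bH_k^\top .
\label{eq:model}
\end{equation}
Let $\bC\in\{0,1\}^{K\times R}$ have the indicator vectors of the clusters as
its columns. Then (\ref{eq:model}) is a symmetric BTD
$(\bar{\bG},\bar{\bG},\bar{\bC})$ with $R+K$ terms of ranks
$L_1,\dots,L_{R+K}$, where
\begin{equation*}
\bar{\bG}=[\bG_1,\dots,\bG_R,\bH_1,\dots,\bH_K],\qquad
\bar{\bC}=[\bC,\bI_K].
\end{equation*}

\subsection{Identifiability}

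We answer two questions in turn. Which property of the views makes this
decomposition unique, and why do the assumptions of \cite{scos} imply it?

\begin{definition}
The model is \emph{separated} if every cluster has at least two members and,
for all $k\neq l$,
\begin{equation}
\mathbb{S}_k\cap\mathbb{S}_l=
\begin{cases}
\col(\bG_{r_k}), & r_k=r_l,\\
\{\mathbf{0}\}, & r_k\neq r_l.
\end{cases}
\label{eq:sep}
\end{equation}
\end{definition}

\begin{proposition}
\label{prop:main}
Suppose that the model is separated. Let $(\tG,\tG,\tC)$ be a symmetric BTD
of $\mathbfcal{P}$ with nonnegative weights and at most $R+K$ terms, whose
ranks add up to at most $\sum_{j=1}^{R+K}L_j$. Then it is essentially
equivalent to $(\bar{\bG},\bar{\bG},\bar{\bC})$.
\end{proposition}

\begin{proof}
\emph{Sorting.} We sort the terms of $(\tG,\tG,\tC)$ into $R+K$ groups. A
term that occurs in slab $k$ alone goes to group $R+k$. If term $t$ occurs in
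several slabs, then by (\ref{eq:span}) the nonzero space $\col(\tG_t)$ lies
in each of the corresponding spaces $\mathbb{S}_k$. By (\ref{eq:sep}), these
slabs all belong to one cluster $\mathbb{I}_r$, and
\begin{equation}
\col(\tG_t)\subseteq\col(\bG_r).
\label{eq:inside}
\end{equation}
Such a term goes to group $r$. Terms that occur nowhere are left out. Write
the total rank of group $j$ as $L_j+\delta_j$, so that $\sum_j\delta_j\leq0$
by assumption.

\emph{Counting.} Let $k\in\mathbb{I}_r$. Only terms of groups $r$ and $R+k$
occur in slab $k$. By (\ref{eq:inside}), the blocks of group $r$ span at most
$\min\{L_r,L_r+\delta_r\}$ dimensions. Since
$\dim\mathbb{S}_k=L_r+L_{R+k}$, relation (\ref{eq:span}) gives
\begin{equation*}
L_r+L_{R+k}\leq\min\{L_r,L_r+\delta_r\}+L_{R+k}+\delta_{R+k},
\end{equation*}
that is, $\delta_{R+k}\geq\max\{0,-\delta_r\}$. Every cluster has at least
two members, so
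\begin{equation*}
0\geq\sum_{j=1}^{R+K}\delta_j
\geq\sum_{r=1}^{R}\big(\delta_r+2\max\{0,-\delta_r\}\big)
=\sum_{r=1}^{R}|\delta_r|.
\end{equation*}
Hence $\delta_1=\dots=\delta_R=0$. The remaining $\delta_j$ are nonnegative
and have a nonpositive sum, so they vanish too.

\emph{Matching.} Group $j$ has total rank $L_j\geq1$, so all $R+K$ groups are
nonempty. There are at most $R+K$ terms, so each group holds exactly one and
no term was left out. Number the terms by their groups. For $r\in[R]$, the
two sides of (\ref{eq:inside}) now have the same dimension, which gives
$\tG_r\tG_r^\top=\bG_r\bG_r^\top$. For $k\in\mathbb{I}_r$, put $c=\tC(k,r)$
and $d=\tC(k,R+k)$. Comparing slab $k$ with (\ref{eq:model}) yields
\begin{equation}
d\,\tG_{R+k}\tG_{R+k}^\top=(1-c)\,\bG_r\bG_r^\top+\bH_k\bH_k^\top .
\label{eq:match}
\end{equation}
The left side has rank at most $L_{R+k}$, whereas the right side has rank
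$L_r+L_{R+k}$ unless $c=1$. Thus $c=1$. Taking traces gives $d=1$, and so
$\tG_{R+k}\tG_{R+k}^\top=\bH_k\bH_k^\top$. No other term occurs in slab $k$,
hence $\tC=\bar{\bC}$.
\end{proof}

We turn to the second question. The assumptions of \cite{scos} are phrased in
terms of the following notion from \cite{btd1}.

\begin{definition}
For $\bA=[\bA_1,\dots,\bA_T]$, the \emph{Kruskal rank} $k'_{\bA}$ is the
largest $m\leq T$ for which every $m$ of the blocks, placed side by side,
form a matrix of full column rank.
\end{definition}

The constraint on the weights needs a word of explanation. In \cite{scos},
the weight matrix of each decomposition is required to be binary with a
diagonal Gram matrix. Since $\bar{\bC}=[\bC,\bI_K]$ has more nonzero columns
than rows, the Gram condition is to be understood for its membership part,
where it reads $\bC^\top\bC=\mathrm{diag}(\alpha_1,\dots,\alpha_R)$. Of the
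competitor we ask only that its weights be binary. The statement below
therefore covers the original one whether or not the competitor is also
required to have a membership part and an identity part.

\begin{theorem}[{Karakasis and Sidiropoulos \cite[Theorem~1]{scos}}]
\label{thm:main}
Let the terms of $(\bar{\bG},\bar{\bG},\bar{\bC})$ be generic. Let
$(\tG,\tG,\tC)$ be another symmetric BTD of $\mathbfcal{P}$ in terms of ranks
$L_1,\dots,L_{R+K}$, with orthonormal blocks, binary weights, and $k'_{\tG}$
as large as the dimensions allow. Assume that
\begin{itemize}
\item[(i)] $N^2\geq\sum_{r=1}^{R}(1+\alpha_r)L_r^2
+\sum_{k=1}^{K}M_k(M_k-2L_{r_k})$,
\item[(ii)] $k'_{\bar{\bG}}\geq R+K+1-\frac12\min_{r\in[R]}\alpha_r$.
\end{itemize}
Then the two decompositions are essentially equivalent.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:main}, it suffices to show that the model is
separated. Since $k'_{\bar{\bG}}\leq R+K$, condition (ii) forces
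$\min_r\alpha_r\geq2$. Since $\min_r\alpha_r\leq K$, it also gives
\begin{equation}
k'_{\bar{\bG}}\geq R+1+K/2\geq R+2 .
\label{eq:krank}
\end{equation}
Thus any three blocks of $\bar{\bG}$ are linearly independent, and so are any
four when $R\geq2$. Let $k\neq l$. If $r_k=r_l=r$, then
$[\bG_r,\bH_k,\bH_l]$ has full column rank, so
$\mathbb{S}_k\cap\mathbb{S}_l=\col(\bG_r)$. If $r_k\neq r_l$, then $R\geq2$
and $[\bG_{r_k},\bH_k,\bG_{r_l},\bH_l]$ has full column rank, so
$\mathbb{S}_k\cap\mathbb{S}_l=\{\mathbf{0}\}$.
\end{proof}

The model of \cite{scos} also permits empty blocks, for instance when
$M_k=L_{r_k}$. These give zero terms, which we delete from both
decompositions in Theorem~\ref{thm:main}. In Proposition~\ref{prop:main}, the
bound $R+K$ on the number of terms then becomes the number of positive $L_j$.
The proof of separation, the sorting, and the counting are unchanged. Groups
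with $L_j=0$ come out empty and the others hold one term each. The matching
goes through with the missing terms of (\ref{eq:match}) read as zero.

The proof uses neither genericity, nor the maximality of $k'_{\tG}$, nor
condition (i). It also uses little of condition (ii). To see how little, let
$L_r=L$ for $r\in[R]$ and $M_k=M$ for $k\in[K]$. By (\ref{eq:krank}),
condition (ii) requires at least $K/2+1$ linearly independent private blocks,
and hence
\begin{equation*}
N\geq(K/2+1)(M-L).
\end{equation*}
In contrast, (\ref{eq:sep}) holds generically as soon as $N\geq2M$, for any
$K$ and $R$. Indeed, draw the entries of all blocks from a joint density and
apply the Gram--Schmidt process to each $[\bG_{r_k},\bH_k]$. The two matrices
in the last proof have at most $2M$ columns. They have full column rank
almost surely before the orthonormalization, which preserves their column
spaces. For example, the synthetic experiments of \cite{scos} use $N=1000$,
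$K=100$, $M=50$, and $L=20$. Condition (ii) fails there, since it would
require $N\geq1530$, while $N\geq100$ is enough for (\ref{eq:sep}) to hold
generically in the noiseless model.

Finally, both bounds in Proposition~\ref{prop:main} are needed. Without the
bound on the total rank, each slab could serve as a term of its own. Without
the bound on the number of terms, any block with two or more columns could be
split. Singleton clusters must be excluded as well: if $\mathbb{I}_r=\{k\}$,
then every $L_r$-dimensional subspace of $\mathbb{S}_k$ can play the role of
$\col(\bG_r)$.

\section{Conclusions}

We proved the identifiability theorem for SCoS by intersecting views in pairs
and counting dimensions. The proof replaces the block version of Kruskal's
theorem with the identity
$\col(\mathbf{F}\mathbf{F}^\top)=\col(\mathbf{F})$, and it gives a
deterministic condition that allows arbitrarily many views in a fixed ambient
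space. It relies on the symmetric terms and nonnegative weights that the SCoS
theorem assumes, and so it does not reprove the result of \cite{btd2} for
unconstrained decompositions.

\end{document}
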